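\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\oS}{\overline S}

\title{\textbf{Sharp Gaussian Stability of Rademacher Sums\\ Below the Fourth Moment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=\sum a_i\eps_i$ be a Rademacher sum of variance one, and let $\mu_p$ be the $p$-th absolute moment of a standard Gaussian variable. Gao and Qian showed that for $p\ge4$ the best constant in $\E|S|^p\le\mu_p-c_p\sum a_i^4$ is $\mu_p-1$, and that this value is too large for $2<p<4$. We find the best constant for all $2<p<4$. It has a phase transition at $p_*\approx3.566$. Up to $p_*$ it equals $2\mu_p-2^{p/2}$ and is attained by two equal coefficients. Between $p_*$ and $4$ it equals $p(p-2)\mu_p/12$ and is approached by long flat sums, but never attained. We also prove the sharp reversed inequality for $p_H<p<2$, where $p_H\approx1.847$ is Haagerup's exponent. Together with the theorem of Gao and Qian, this determines the optimal Gaussian stability constant for every $p>0$.
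\end{abstract}

\section{Introduction}

Throughout, $\eps,\eps_1,\eps_2,\ldots$ are independent uniform signs, $G$ is a standard Gaussian variable, and $a\in\R^n$ is a unit vector. We write
\[
S=\sum_{i=1}^na_i\eps_i,\qquad q=\sum_{i=1}^na_i^4,\qquad
\mu_p=\E|G|^p,\qquad \oS_N=\frac{\eps_1+\dots+\eps_N}{\sqrt N}.
\]
Haagerup's sharp form of the Khintchine inequality \cite{Haagerup} says that
\[
\E|S|^p\le\mu_p\quad(p>2),\qquad\qquad \E|S|^p\ge\mu_p\quad(p_H\le p<2).
\]
Here $p_H=1.8474\ldots$ is the root in $(1,2)$ of $\mu_p=2^{p/2-1}$. For smaller $p$ the minimizer is $\oS_2$. The proof was simplified by Nazarov and Podkorytov \cite{NP} for $p<2$ and by Mordhorst \cite{Mordhorst} for $2<p<3$.

Gaussian stability asks how far $\E|S|^p$ must stay from $\mu_p$. The identity $\E S^4=3-2q$ suggests measuring the gap by $q$. Jakimiuk \cite{Jakimiuk} proved that for each $p\ge3$ the gap is at least a positive multiple of $q$. For $p\ge4$, a bound of this kind also follows from the sharp $L_p$--$L_4$ inequality of Bara\'nski, Murawski, Nayar, and Oleszkiewicz \cite{BMNO}. There are analogues for vectors uniform on spheres \cite{JTT} and, at even exponents, for other symmetric laws \cite{CS}. A parallel line of work concerns stability around $\oS_2$ at $p=1$ \cite{DDS,ENT,FW}, where Xie \cite{Xie} recently found the best constant.

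\subsection{Main results}

Jakimiuk conjectured that the best constant in his inequality is $\mu_p-1$, the value forced by a single sign. Gao and Qian \cite[Theorem 1.1]{GQ} proved that
\begin{equation}\label{eq:GQ}
\E|S|^p\le\mu_p-(\mu_p-1)q\qquad(p\ge4).
\end{equation}
They also showed that $\oS_2$ violates \eqref{eq:GQ} for every $2<p<4$ \cite[Proposition 4.3]{GQ}. To our knowledge, the best constant has not been identified at any exponent in $(2,4)$, and no deficit proportional to $q$ has been proved for $2<p<3$ or $p_H<p<2$.

Two constants compete below the fourth moment:
\[
\alpha_p=\frac{p(p-2)}{12}\,\mu_p,\qquad\qquad \beta_p=2\mu_p-2^{p/2}.
\]
The quotient $(\mu_p-\E|S|^p)/q$ equals $\beta_p$ at $\oS_2$, and it tends to $\alpha_p$ along $\oS_{2N}$. We show in Lemma~\ref{lem:crossing} that $\alpha_p=\beta_p$ at exactly one point $p_*$ of $(2,4)$. Numerically, $p_*\approx3.566$.

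\begin{theorem}[Sharp Gaussian stability for all $p>2$]\label{thm:main}
For every $p>2$, every $n\ge1$, and every unit vector $a\in\R^n$,
\begin{equation}\label{eq:main}
\E|S|^p\le\mu_p-c_p\,q,\qquad
c_p=\begin{cases}
2\mu_p-2^{p/2},&2<p\le p_*,\\
p(p-2)\mu_p/12,&p_*\le p\le4,\\
\mu_p-1,&p\ge4.
\end{cases}
\end{equation}
The constant $c_p$ is optimal. For $2<p\le p_*$, equality holds if and only if $S$ has the law of $\oS_2$. For $p_*<p<4$, the inequality is always strict.
\end{theorem}

The third line of \eqref{eq:main} is \eqref{eq:GQ}. We include it to complete the statement, and we neither reprove it nor use it elsewhere. At the endpoint of Jakimiuk's range the theorem gives $c_3=4\sqrt{2/\pi}-2\sqrt2\approx0.3631$.

The same method covers the other interval on which the Gaussian is extremal.

\begin{theorem}[Sharp Gaussian stability below the second moment]\label{thm:below}
For $p_H<p<2$ and every unit vector $a$,
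\[
\E|S|^p\ge\mu_p+\bigl(2^{p/2}-2\mu_p\bigr)q.
\]
The constant is positive, and equality holds if and only if $S$ has the law of $\oS_2$.
\end{theorem}

No further exponent admits such a bound. For $0<p\le p_H$ we have $\E|\oS_2|^p\le\mu_p<\E|\oS_1|^p$, so by continuity some sum of two terms has $\E|S|^p=\mu_p$. At $p=2$ every sum does. Thus $\inf_a\bigl|\E|S|^p-\mu_p\bigr|/q$ is now known for every $p>0$.

The proof also gives the best constant when all coefficients are small.

\begin{theorem}[Bounded coefficients]\label{thm:bounded}
Let $2<p<4$ and let $N\ge2$ be even. If $\max_ia_i^2\le1/N$, then
\[
\E|S|^p\le\mu_p-\min\bigl\{\alpha_p,\ N(\mu_p-\E|\oS_N|^p)\bigr\}\,q,
\]
and the constant is optimal for this class of vectors.
\end{theorem}

\subsection{Proof architecture}

As in \cite{Haagerup,NP}, we distinguish whether or not some $a_i^2$ exceeds $1/2$. Section~\ref{sec:constants} compares $\alpha_p$ with $\beta_p$ and settles the case $q>1/2$.

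Section~\ref{sec:small} treats $\max a_i^2\le1/2$. It uses Haagerup's Fourier reduction and the distribution-function method of Nazarov and Podkorytov. Their method compares the distribution functions of $|\cos t|$ and $e^{-t^2/2}$. Our new ingredient is that a single crossing persists when a second-order correction is added to the Gaussian side, up to the size at which it matches the cosine at the origin. This one statement yields both $\alpha_p$ and $\beta_p$.

Section~\ref{sec:induction} handles a dominant coefficient for $p\le3$ by merging two signs under a strengthened induction hypothesis. The scheme comes from \cite{NP}, but our hypothesis also tracks the fourth moment. Section~\ref{sec:shift} handles a dominant coefficient for $3<p<4$ through a monotonicity property of shifted moments. The scalar estimates are proved in Appendix~\ref{app:scalar}.

\subsection{Statement of AI use}

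This paper was produced by an AI system and has not been refereed or formally verified. The decimal values in the proofs are evaluations of elementary functions and can be checked with a calculator.

\section{The two competing constants}\label{sec:constants}

Call $p$ \emph{admissible} if $p\in(p_H,2)\cup(2,4)$. Put
\[
r=\frac p2-1,\qquad g(r)=\frac{\Gamma(3/2+r)}{\Gamma(3/2)}.
\]
Then
\[
\mu_p=2^rg(r),\qquad \alpha_p=\tfrac13\,2^rg(r)\,r(1+r),\qquad \beta_p=2^{r+1}\bigl(g(r)-1\bigr).
\]
The function $g$ is strictly convex, equals $1$ at $p_H/2-1$ and at $0$, and equals $3/2$ at $1$. Hence, for admissible $p$,
\begin{equation}\label{eq:slope}
0<\frac{g(r)-1}{r}<\frac12,\qquad\text{that is,}\qquad 0<\frac{\beta_p}{r}<2^r.
\end{equation}
Dividing by $r$ will let us treat $p<2$ and $p>2$ together.

\begin{lemma}[The transition point]\label{lem:crossing}
There is $p_*\in(3,4)$ such that $(\beta_p-\alpha_p)/r$ has the sign of $p-p_*$ for every admissible $p$.
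\end{lemma}

\begin{proof}
The difference $\beta_p-\alpha_p$ has the sign of
\[
\ell(r)=\log\frac{g(r)(3+r)(2-r)}6.
\]
We have $\ell(0)=\ell(1)=0$ and $\ell(1/2)=\log\bigl(7/(4\sqrt\pi)\bigr)<0$. Also $\ell'(1)=\frac83-\gamma_E-2\log2-\frac34<0$, where $\gamma_E$ is Euler's constant. So $\ell$ has a zero $r_*\in(1/2,1)$. On $[-1/2,1]$,
\[
\ell'''(r)=(\log g)'''(r)+\frac2{(3+r)^3}-\frac2{(2-r)^3}<0,
\]
because $(\log\Gamma)'''<0$. Interpolation at the three zeros gives $\ell(r)=\frac16\ell'''(\xi)\,r(r-r_*)(r-1)$ for some $\xi$ in that interval. Take $p_*=2+2r_*$.
\end{proof}

Set $c_p=\beta_p$ for $p_H<p<2$. By \eqref{eq:slope} and Lemma~\ref{lem:crossing}, for every admissible $p$,
\[
\gamma_p:=\frac{c_p}{(p-2)\mu_p}=\min\Bigl\{\frac p{12},\ \frac{\beta_p}{(p-2)\mu_p}\Bigr\}>0.
\]
The inequalities to be proved now take the common form
\begin{equation}\label{eq:goal}
\frac{\mu_p-\E|S|^p}{(p-2)\mu_p}\ge\gamma_p\,q.
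\end{equation}
As in \cite[Section 2]{GQ}, interpolation between even moments is enough when $q$ is large.

\begin{lemma}[Large fourth-power mass]\label{lem:large}
If $p$ is admissible and $q>1/2$, then $\frac1r\E|S|^p<\frac1r(\mu_p-\beta_pq)$.
\end{lemma}

\begin{proof}
The function $z\mapsto z^r/r$ is concave on $(0,\infty)$, so $z^r/r\le2^r/r+2^{r-1}(z-2)$. Multiply by $z$, put $z=S^2$, and use $\E S^4=3-2q$ and \eqref{eq:slope}:
\[
\frac1r\E|S|^p\le\frac{2^r}r-2^r\Bigl(q-\frac12\Bigr)
<\frac{2^r}r-\frac{\beta_p}r\Bigl(q-\frac12\Bigr)=\frac{\mu_p-\beta_pq}r.\qedhere
\]
\end{proof}

\section{Sums without a dominant coefficient}\label{sec:small}

In this section $p$ is admissible.

\subsection{Reduction to a distribution function}

By scaling, $|x|^p=C_p\int_0^\infty(\cos xu-1)u^{-p-1}\dd u$ for $p<2$, with a constant $C_p$. For $2<p<4$ the same holds with $\cos xu-1+x^2u^2/2$ in the integrand. Taking $x=G$, averaging, and integrating by parts twice, we find in both cases
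\[
C_p=\frac{p(p-2)\mu_p}{I_p},\qquad I_p=\int_0^\infty u^{3-p}e^{-u^2/2}\dd u.
\]
Therefore
\[
\frac{\mu_p-\E|S|^p}{(p-2)\mu_p}=\frac p{I_p}\int_0^\infty\Bigl(e^{-u^2/2}-\prod_i\cos a_iu\Bigr)\frac{\dd u}{u^{p+1}}.
\]
Discard the zero coefficients. Following Haagerup, bound the product by $\sum_ia_i^2|\cos a_iu|^{1/a_i^2}$ using the weighted arithmetic--geometric mean inequality. This gives
\begin{equation}\label{eq:haagerup}
\frac{\mu_p-\E|S|^p}{(p-2)\mu_p}\ge\sum_ia_i^4\,\Theta(a_i^{-2}),\qquad
\Theta(s)=\frac{p\,s^{1-p/2}}{I_p}\int_0^\infty\frac{e^{-su^2/2}-|\cos u|^s}{u^{p+1}}\dd u.
\end{equation}
Equality holds for $\oS_N$ with $N$ even, so
\begin{equation}\label{eq:even}
(p-2)\mu_p\,\Theta(N)=N\bigl(\mu_p-\E|\oS_N|^p\bigr)\qquad(N=2,4,6,\ldots).
\end{equation}

For $v>0$ we use the notation
\begin{equation}\label{eq:variables}
y=v^2,\qquad t=\arccos e^{-y/2}\in\Bigl(0,\frac\pi2\Bigr),\qquad
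\sigma=\frac{\mathrm dt}{\mathrm dv}=v\cot t=\sqrt{\frac y{e^y-1}}.
\end{equation}
Define
\[
D(v)=p\int_0^\infty\mathbf 1_{\{|\cos u|<e^{-v^2/2}\}}\frac{\dd u}{u^{p+1}}
=\sum_{k\ge0}\bigl[(k\pi+t)^{-p}-(k\pi+\pi-t)^{-p}\bigr]
\]
and
\[
h_\lambda(v)=D(v)-v^{-p}(1+\lambda v^2).
\]

\begin{lemma}[Integral representation]\label{lem:representation}
For $s>0$ and $\lambda\in\R$,
\begin{equation}\label{eq:representation}
\Theta(s)-\lambda=\frac{s^{2-p/2}}{I_p}\int_0^\infty h_\lambda(v)\,ve^{-sv^2/2}\dd v.
\end{equation}
Moreover, $\Theta(s)\to p/12$ as $s\to\infty$.
\end{lemma}

\begin{proof}
For each $u>0$,
\[
e^{-su^2/2}-|\cos u|^s=\int_0^\infty\bigl(\mathbf 1_{\{|\cos u|<e^{-v^2/2}\}}-\mathbf 1_{\{u>v\}}\bigr)\,sve^{-sv^2/2}\dd v.
\]
For fixed $u$ this integrand does not change sign, and the integral defining $\Theta$ converges absolutely. Fubini's theorem therefore gives \eqref{eq:representation} for $\lambda=0$. The general case follows from the definition of $I_p$.

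Put $Q(v)=(v^pD(v)-1)/v^2$. Near zero, $v/t=1+v^2/12+O(v^4)$ and $D=t^{-p}+O(t)$. Since $p>1$, it follows that $Q(0+)=p/12$. At infinity $D=O(e^{-v^2/2})$, so $Q$ is bounded. The limit follows by dominated convergence in
$\Theta(s)=I_p^{-1}\int_0^\infty Q(v/\sqrt s)\,v^{3-p}e^{-v^2/2}\dd v$.
\end{proof}

\subsection{A second-order single-crossing lemma}

We separate the leading term of $D$ from the rest. Write $D=t^{-p}-L(t)$, where
\[
L(t)=\sum_{k\ge1}\bigl[(k\pi-t)^{-p}-(k\pi+t)^{-p}\bigr],\qquad
L'(t)=pZ(t),\qquad Z(t)=\sum_{k\in\mathbb Z\setminus\{0\}}|t+k\pi|^{-p-1}.
\]
The function $Z$ is a power series in $t^2$ with positive coefficients. Set
\begin{align*}
A&=(v/t)^p-1-\frac{py}{12},& B&=v^pL(t),\\
M&=1+\frac{(p-2)y}{12}-\sigma\,(v/t)^{p+1},& W&=\sigma v^{p+1}Z(t).
\end{align*}
Then
\begin{align}
v^ph_\lambda(v)&=A-B+\Bigl(\frac p{12}-\lambda\Bigr)y,\label{eq:h}\\
-v^{p+1}h_\lambda'(v)&=p(W-M)+(p-2)\Bigl(\frac p{12}-\lambda\Bigr)y.\label{eq:hprime}
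\end{align}
The next two lemmas are proved in Appendix~\ref{app:scalar}.

\begin{lemma}[The leading term]\label{lem:leading}
Let $\eta(y)=\log(v/t)-y/12$. For $0<y\le4$,
\[
\frac{y^2}{720}\Bigl(1-\frac{3y}{10}\Bigr)\le\eta\le\frac{y^2}{720},\qquad
y\eta'(y)\le2\eta,\qquad \log\sigma\ge-\frac y4-\frac{y^2}{48}.
\]
\end{lemma}

\begin{lemma}[The remaining terms]\label{lem:remaining}
\leavevmode
\begin{enumerate}
\item[(i)] If $3\le p\le4$ and $y\le1$, then $B\le pW$ and $W\ge2\zeta(p+1)(v/\pi)^{p+1}$.
\item[(ii)] If $3\le p\le4$, then $48W/y^2>\frac58+\frac{4-p}2$ for $1\le y\le2$, and $48W/y^2>\frac43$ for $2\le y\le4$.
\item[(iii)] If $y\le3$, then $48W/y^2>1$ for $p\le3$, and $48W/y^2>\frac32$ for $p\le2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Single crossing]\label{lem:single}
Let $0\le\lambda\le p/12$. Then $h_\lambda'(v)<0$ at every zero $v>0$ of $h_\lambda$.
\end{lemma}

\begin{proof}
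We first record two consequences of Lemma~\ref{lem:leading}. Put $\theta=\sigma v/t$. Differentiating $\log(v/t)$ gives
\begin{equation}\label{eq:theta}
\theta=1-\frac y6-2y\eta'\ge1-\frac y6-4\eta\qquad(y\le4).
\end{equation}
Next, $\sigma(v/t)^{p+1}\ge\exp\bigl(z_0+(p+1)\eta\bigr)$, where $z_0=(p-2)y/12-y^2/48$. We have $\eta\ge0$ for $y\le3$ and $\eta\ge-y^2/3600$ for $y\le4$. Use $e^x\ge1+x$ in general and $e^x\ge1+x+x^2/2$ for $x\ge0$. This gives
\begin{equation}\label{eq:M}
\frac{48M}{y^2}\le
\begin{cases}
1,&y\le3,\\
16/15,&y\le4,\\
1-\frac16(p-\frac52)^2\le\frac58+\frac{4-p}2,&y\le2,\ p\ge3.
\end{cases}
\end{equation}
Now fix a zero $v$ of $h_\lambda$. By \eqref{eq:h},
\begin{equation}\label{eq:zero}
B-A=\Bigl(\frac p{12}-\lambda\Bigr)y\ge0.
\end{equation}
When $p>2$, \eqref{eq:hprime} shows that it suffices to prove $W>M$.

\emph{Case 1: $y\ge p$.} As a function of $\delta=\pi/2-t$, each term of $D$ is convex and vanishes at $\delta=0$. Since $\delta<\tan\delta=\cot t$, we get $-D'(v)\ge\sigma D/\delta>vD$. Hence $(v^pD)'<v^{p-1}D\,(p-y)\le0$. So $v^ph_\lambda=v^pD-1-\lambda v^2$ has negative derivative, and at a zero this means $h_\lambda'<0$.

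\emph{Case 2: $y<p<2$.} Here $A\ge0$ because $\eta\ge0$, and $\theta\ge1-\frac13-\frac1{45}>\frac35$ by \eqref{eq:theta}. Since $Z$ is increasing, $B\le pv^ptZ(t)=pW/\theta$. Also $2-p<1/5$. By \eqref{eq:hprime} and \eqref{eq:zero},
\[
-v^{p+1}h_\lambda'\ge p(W-M)-\frac B5\ge p\Bigl(\frac23W-M\Bigr).
\]
The right-hand side is positive by \eqref{eq:M} and Lemma~\ref{lem:remaining}(iii).

\emph{Case 3: $2<p\le3$ and $y<p$, or $3<p<4$ and $1\le y<p$.} In these ranges $W>M$ follows from \eqref{eq:M} and parts (iii) and (ii) of Lemma~\ref{lem:remaining}, respectively.

\emph{Case 4: $3<p<4$ and $y<1$.} Put $\xi=p\eta$ and $z=p\log(v/t)=py/12+\xi$. Lemma~\ref{lem:leading} gives $0<z<1/2$ and $0\le\xi\le z^2/15$. Also $A=e^z-1-z+\xi>0$. By \eqref{eq:theta}, $p\theta\ge p-2(z+\xi)$, and so
\[
pM=p+(p-2)(z-\xi)-p\theta e^z\le(4-p)A+2J,
\]
where $J=(z-2)e^z+z+2+\xi(e^z-1)$. For $0<z<1/2$,
\[
\frac z2A-J=\sum_{j\ge3}\frac{4-j}2\,\frac{z^j}{j!}-\xi\Bigl(e^z-1-\frac z2\Bigr)\ge\frac{z^3}{15}-\xi z\ge0.
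\]
Thus
\begin{equation}\label{eq:MA}
pM\le(4-p+z)A.
\end{equation}

Suppose that $W\le M$. Then \eqref{eq:zero}, Lemma~\ref{lem:remaining}(i), and \eqref{eq:MA} give
\[
A\le B\le pW\le pM\le(4-p+z)A,
\]
so $p-3\le z$. Since $z/p\le61y/720$, we obtain $z\le(3+z)\,61y/720$, and hence $z<0.28y$. In this range $e^z-1-z\le0.56z^2$, so
\[
\frac Ap\le0.56\,z\cdot\frac zp+\eta<0.0148\,y^2.
\]
Using Lemma~\ref{lem:remaining}(i), \eqref{eq:MA}, and $e<\pi/v$, we get
\[
\frac2{\pi^4}\Bigl(\frac v\pi\Bigr)^{p-3}\le\frac W{y^2}\le\frac M{y^2}
\le0.0148\,e^{z-(p-3)}\le0.0148\Bigl(\frac\pi v\Bigr)^{z-(p-3)}.
\]
The function $y\log(\pi/\sqrt y)$ increases on $(0,1]$, so $(\pi/v)^z\le\pi^{0.28}$. We conclude that
\[
0.0205<2\pi^{-4}\le0.0148\,\pi^{0.28}<0.0204,
\]
a contradiction. Hence $W>M$.
\end{proof}

\subsection{The sharp integral inequality}

\begin{proposition}\label{prop:integral}
Let $0\le\lambda\le p/12$ and $s_0>0$. If $\Theta(s_0)\ge\lambda$, then $\Theta(s)>\lambda$ for every $s>s_0$.
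\end{proposition}

\begin{proof}
By Lemma~\ref{lem:single}, $h_\lambda$ has at most one zero. If it has none, \eqref{eq:representation} at $s_0$ shows that it is positive, and the claim follows. Otherwise it is positive before its zero $v_0$ and negative after it. For $s>s_0$, the function $e^{(s-s_0)(v_0^2-v^2)/2}-1$ has the same sign pattern. Therefore
\[
e^{(s-s_0)v_0^2/2}\int_0^\infty h_\lambda(v)\,ve^{-sv^2/2}\dd v>\int_0^\infty h_\lambda(v)\,ve^{-s_0v^2/2}\dd v\ge0,
\]
and \eqref{eq:representation} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:small}
If $\max_ia_i^2\le1/2$, then \eqref{eq:goal} holds. Equality holds if and only if $p\le p_*$ and $S$ has the law of $\oS_2$.
\end{proposition}

\begin{proof}
By \eqref{eq:even}, $\gamma_p=\min\{p/12,\Theta(2)\}$, and $\Theta(2)=\gamma_p$ exactly when $p\le p_*$. Proposition~\ref{prop:integral} gives $\Theta(s)>\gamma_p$ for $s>2$. Insert these facts into \eqref{eq:haagerup}, which is an equality for $\oS_2$.
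\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We have just seen that $\Theta(N)\ge\gamma_p>0$. Apply Proposition~\ref{prop:integral} with $s_0=N$ and $\lambda=\min\{p/12,\Theta(N)\}$, and use \eqref{eq:haagerup} and \eqref{eq:even}. For optimality, test $\oS_N$, and test $\oS_{2k}$ as $k\to\infty$ using Lemma~\ref{lem:representation}.
\end{proof}

\section{A dominant coefficient for \texorpdfstring{$p\le3$}{p <= 3}}\label{sec:induction}

In this section $p\le3$ is admissible, so $c_p=\beta_p$.

\subsection{A second-difference estimate}

For $R=\sum_ib_i\eps_i$, write
\[
m=\sum_ib_i^2,\qquad d=m^2-\sum_ib_i^4\ge0.
\]
Normalize the vector $(1,b_1,b_2,\ldots)$, and use $\mu_p-\beta_p/2=2^r$ and $2(1+m^2)=(1+m)^2+(1-m)^2$. Then \eqref{eq:goal} for this vector becomes
\begin{equation}\label{eq:homogeneous}
\frac1r\E|1+R|^p\le T(m)+\frac{\beta_p}r(1+m)^{r-1}d,
\end{equation}
where
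\[
T(m)=\frac{2^r}r(1+m)^{1+r}-\frac{\beta_p}{2r}(1-m)^2(1+m)^{r-1}.
\]
The coefficient of $d$ in \eqref{eq:homogeneous} is positive and decreasing in $m$. Its value at $m=1$ is
\[
\kappa=\frac{2^{r-1}\beta_p}r=4^r\,\frac{g(r)-1}r.
\]
For $m\le1$ we shall prove the stronger bound
\begin{equation}\label{eq:strong}
\frac1r\E|1+R|^p\le\psi(m)+\kappa d,\qquad \psi(m)=\frac1r\E|1+\sqrt m\,\eps|^p.
\end{equation}
We need one inequality for the gamma function, proved in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
With $\kappa_0=4^r(1+r)/6$, we have $\frac32(\kappa_0-\kappa)\le\bigl(4^r(1-r)-1\bigr)/r$.
\end{lemma}

\begin{lemma}[Second differences]\label{lem:second}
Let $\Psi=\psi$ on $[0,1]$ and $\Psi=T$ on $(1,2]$. For $0\le h\le m\le1$,
\[
\Psi(m+h)+\Psi(m-h)-2\Psi(m)\le\kappa h^2.
\]
\end{lemma}

\begin{proof}
At $m=1$, both $\psi$ and $T$ have value $2\cdot4^r/r$ and derivative $(1+r)4^r/r$. Let $l$ be their common tangent line. Put $f=l-\psi$ on $[0,1]$ and $f=0$ on $[1,2]$, so that $f\in C^1[0,2]$.

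For $m<1$ we have $\psi(m)=\frac1r\sum_j\binom p{2j}m^j$. Since $1<p\le3$, the coefficients with $j\ge2$ are nonpositive. Hence $f''$ is nonnegative and nondecreasing on $[0,1)$. In particular $\psi$ is concave, which proves the lemma when $m+h\le1$. Also
\[
0\le\int_0^1uf''(u)\dd u=f(0)=\frac{4^r(1-r)-1}r.
\]

Now suppose $\delta=m+h-1>0$, and note that $\delta\le h\le1$. For $u\le1$ we have $h-|u-m|\ge u-1+\delta$. Therefore
\begin{align*}
f(m+h)+f(m-h)-2f(m)&=\int_0^1(h-|u-m|)_+f''(u)\dd u\\
&\ge\delta^2\int_0^1uf''(1-\delta+\delta u)\dd u\ge\delta^2f(0).
\end{align*}
Put $\omega=(1+\delta/2)^{r-1}\in(0,1]$. Taylor's formula and the convexity of $u\mapsto(2+u\delta)^{r-1}$ give
\[
\frac{(T-l)(1+\delta)}{\delta^2}=2^r(1+r)\int_0^1(1-u)(2+u\delta)^{r-1}\dd u-\frac{\kappa\omega}2
\le\kappa_0\Bigl(1+\frac\omega2\Bigr)-\frac{\kappa\omega}2.
\]
The second difference of $\Psi$ equals $(T-l)(1+\delta)$ minus that of $f$. It is thus at most
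\[
\delta^2\Bigl[\kappa+\Bigl(1+\frac\omega2\Bigr)(\kappa_0-\kappa)-f(0)\Bigr]\le\kappa\delta^2\le\kappa h^2.
\]
Here we used $f(0)\ge0$ if $\kappa_0\le\kappa$, and Lemma~\ref{lem:gamma} otherwise.
\end{proof}

\subsection{Induction on the number of signs}

\begin{proposition}\label{prop:low}
For admissible $p\le3$, inequality \eqref{eq:goal} holds for every unit vector. It is strict if $\max_ia_i^2>1/2$.
\end{proposition}

\begin{proof}
Let $(\mathrm I_n)$ be this statement for vectors in $\R^n$. Let $(\mathrm{II}_n)$ be \eqref{eq:strong} for all $b\in\R^{n-1}$ with $m\le1$.

First, $(\mathrm{II}_n)$ implies $(\mathrm I_n)$. By Proposition~\ref{prop:small} we may assume that $a_1^2>1/2$. After division by $a_1$, the claim is the strict form of \eqref{eq:homogeneous} with $m<1$. Lemma~\ref{lem:large}, applied to the normalization of $(1,\sqrt m)$, gives $\psi(m)<T(m)$. Since $\kappa\le\frac{\beta_p}r(1+m)^{r-1}$, the claim follows from \eqref{eq:strong}.

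For $n\le2$, $(\mathrm{II}_n)$ is an identity. Let $n\ge3$, and assume $(\mathrm I_{n-1})$ and $(\mathrm{II}_{n-1})$. We may take $b_1,b_2\ge0$. The law of $R$ is the equal mixture of the laws of
\[
R_\pm=(b_1\pm b_2)\eps_1+\sum_{i\ge3}b_i\eps_i.
\]
With $h=2b_1b_2\le m$, the parameters of these two sums satisfy
\[
m_\pm=m\pm h,\qquad \frac{d_++d_-}2=d+h^2-6b_1^2b_2^2=d-\frac{h^2}2.
\]
For both signs, $\frac1r\E|1+R_\pm|^p\le\Psi(m_\pm)+\kappa d_\pm$. When $m_\pm\le1$ this is $(\mathrm{II}_{n-1})$. When $m_+>1$ it follows from $(\mathrm I_{n-1})$ in the form \eqref{eq:homogeneous}, where the coefficient of $d_+$ is at most $\kappa$. Averaging and applying Lemma~\ref{lem:second}, we obtain
\[
\frac1r\E|1+R|^p\le\psi(m)+\frac{\kappa h^2}2+\kappa\Bigl(d-\frac{h^2}2\Bigr)=\psi(m)+\kappa d.
\]
This is $(\mathrm{II}_n)$.
\end{proof}

\section{A dominant coefficient for \texorpdfstring{$3<p<4$}{3 < p < 4}}\label{sec:shift}

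In this section $R=\sum_ib_i\eps_i$ has variance one. We compare it with a single sign using the test functions $(x-\tau)_+^3$, whose use for Rademacher sums goes back to Eaton \cite{Eaton}.

\subsection{A comparison kernel}

\begin{lemma}[Gaussian decay of the kernel]\label{lem:kernel}
The function $k(\tau)=\E(R-\tau)_+^3-\E(\eps-\tau)_+^3$ is even, nonnegative, and compactly supported. Moreover, $e^{\tau^2/2}k(\tau)$ is nonincreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
The variables $R$ and $\eps$ are bounded and symmetric, and their first three moments agree. So $k$ is even and compactly supported. It remains to prove $-k'(\tau)\ge\tau k(\tau)$ for $\tau\ge0$, since nonnegativity then follows from the compact support.

We use the conditioning argument of \cite[Lemma 5.3]{GQ}. Let $f'$ be convex, and let $U$ be uniform on $[-1,1]$ and independent of the signs. Then
\[
\E[Rf(R)]=\sum_ib_i^2\,\E f'(R-b_i\eps_i+b_iU)\le\E f'(R)
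\]
by the Hermite--Hadamard inequality. With $m_j(\tau)=\E(R-\tau)_+^j$ and $f(x)=(x-\tau)_+^3$, this reads
\begin{equation}\label{eq:stein}
m_4+\tau m_3\le3m_2.
\end{equation}
For $\tau\ge1$ we have $k=m_3$ and $-k'=3m_2$, so the claim holds there.

At $\tau=1$, combine \eqref{eq:stein} with $m_4\ge2m_3-m_2$ to get $3m_3\le4m_2$. Writing $\phi=-k'$, we deduce that $\phi(1)\ge2k(1)\ge0$. On $[0,1]$ we have $\phi(\tau)=3m_2(\tau)-\frac32(1-\tau)^2$. Thus $\phi(0)=0$, the derivative $\phi'$ is Lipschitz, and $\phi''=6\,\mathbb P(R>\tau)-3\le0$ almost everywhere. So $\phi(\tau)/\tau$ is nonincreasing on $(0,1]$, and
\[
k(\tau)=k(1)+\int_\tau^1\phi(s)\dd s\le\frac{\phi(1)}2+\frac{\phi(\tau)}\tau\int_\tau^1s\dd s\le\frac{\phi(\tau)}\tau.\qedhere
\]
\end{proof}

\subsection{Monotonicity in the shift}

\begin{proposition}[Shift monotonicity]\label{prop:shift}
Let $3<p<4$ and $\Delta(x)=\E|x+R|^p-\E|x+\eps|^p$. Then $(1+x^2)^{2-p/2}\Delta(x)$ is nonincreasing on $[0,\infty)$.
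\end{proposition}

\begin{proof}
Put $\nu=4-p\in(0,1)$. The third derivative of $|\cdot|^p$ is locally absolutely continuous. Taylor's formula and the evenness of $k$ give
\[
\Delta(x)=\frac{p(p-1)(p-2)(p-3)}6\int_\R|x-\tau|^{-\nu}k(\tau)\dd\tau.
\]
By Lemma~\ref{lem:kernel}, $k$ is a positive mixture of the functions $e^{-\tau^2/2}\mathbf 1_{\{|\tau|<s\}}$, $s>0$. It therefore suffices to show that $(1+x^2)^{\nu/2}u_s(x)$ is nonincreasing, where
\[
u_s(x)=\int_{-s}^s|x-\tau|^{-\nu}e^{-\tau^2/2}\dd\tau.
\]

First take $s=\infty$ and write $u=u_\infty$. This function is smooth and even. It is nonincreasing on $[0,\infty)$, being a convolution of symmetric decreasing functions. The heat equation and the homogeneity of $|\cdot|^{-\nu}$ give $u''+xu'+\nu u=0$. (The same equation is used for $p>4$ in \cite[Section 3]{GQ}.) Hence $F=(1+x^2)u'+\nu xu$ satisfies $F(0)=0$ and
\[
F'+xF=(2+\nu)xu'\le0\qquad(x\ge0).
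\]
So $F\le0$ on $[0,\infty)$, which is the required monotonicity.

Now let $s<\infty$. For $0\le x<s$,
\[
u_\infty(x)-u_s(x)=\int_s^\infty\bigl[(\tau-x)^{-\nu}+(\tau+x)^{-\nu}\bigr]e^{-\tau^2/2}\dd\tau
\]
is positive and increasing in $x$. Thus $(1+x^2)^{\nu/2}u_s$ is nonincreasing on $[0,s)$. For $x>s$,
\[
(1+x^2)^{\nu/2}u_s(x)=(1+x^{-2})^{\nu/2}\int_0^s\Bigl[\Bigl(1-\frac\tau x\Bigr)^{-\nu}+\Bigl(1+\frac\tau x\Bigr)^{-\nu}\Bigr]e^{-\tau^2/2}\dd\tau
\]
is a product of positive decreasing functions. Since $u_s$ is continuous at $s$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:high}
If $3<p<4$ and $a_1^2>1/2$, then $\E|S|^p<\mu_p-c_pq$.
\end{proposition}

\begin{proof}
Recall that $c_p\le\beta_p$, and put $w=1-a_1^2<a_1^2$. If $w=0$, apply Lemma~\ref{lem:large}. Otherwise write $S=a_1\eps_1+\sqrt w\,R$, and let $q_R$ be the sum of the fourth powers of the coefficients of $R$. Then $q=a_1^4+w^2q_R$. Put $x=|a_1|/\sqrt w>1$, so that $1+x^2=1/w$. By Lemma~\ref{lem:large} and Proposition~\ref{prop:shift},
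\[
\E|S|^p=w^{p/2}\E|x+\eps|^p+w^{p/2}\Delta(x)
<\mu_p-\beta_p(a_1^4+w^2)+4w^2\,2^{-p/2}\Delta(1).
\]
The sum $(\eps_1+R)/\sqrt2$ is covered by Proposition~\ref{prop:small}, and $\E|\oS_2|^p=\mu_p-\beta_p/2$. Hence
\[
2^{-p/2}\Delta(1)\le\frac{\beta_p}2-c_p\,\frac{1+q_R}4.
\]
Combining the two displays gives
\[
\E|S|^p<\mu_p-c_pq-(\beta_p-c_p)(a_1^4-w^2)\le\mu_p-c_pq.\qedhere
\]
\end{proof}

\subsection{Proof of the stability theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:below}]
For admissible $p$, Propositions~\ref{prop:small}, \ref{prop:low}, and~\ref{prop:high} prove \eqref{eq:goal} and identify its equality cases. Multiplying by $(p-2)\mu_p$ gives the stated inequalities; the direction is reversed for $p<2$, where $\beta_p<0$ by \eqref{eq:slope}.

For $p\le p_*$ the constant is attained by $\oS_2$. For $p_*<p<4$ it cannot be increased, because $N(\mu_p-\E|\oS_N|^p)\to\alpha_p$ along even $N$ by \eqref{eq:even} and Lemma~\ref{lem:representation}. For $p\ge4$ the inequality is \eqref{eq:GQ}, and a single sign attains it.
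\end{proof}

\section{Concluding perspective}

As $p$ increases from $2$, the configuration that decides the stability constant changes twice. It is a pair of equal coefficients up to $p_*$, the limit of long flat sums up to $4$, and a single coefficient beyond $4$. The second change occurs where all vectors give equality. The first comes from a competition between $\oS_2$ and the Gaussian limit, as does Haagerup's transition at $p_H$, but now in the coefficient of $q$.

For $2<p<4$ we have determined the best bound of the form $\mu_p-cq$, but not the supremum of $\E|S|^p$ at each fixed $q$, which \cite{GQ} finds for $p\ge5$. The conjecture in \cite{GQ} on the best constant for third-moment stability around $\oS_n$ in dimension $n$ is a different problem, and it is not settled here.

\appendix
\section{The scalar estimates}\label{app:scalar}

In the first two subsections we use the variables \eqref{eq:variables}.

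\subsection{The leading term}

\begin{proof}[Proof of Lemma~\ref{lem:leading}]
Primes denote derivatives in $y$. We have $2y(\log\sigma)'=-b(y)$, where
\[
b(y)=\frac y{1-e^{-y}}-1=\frac y2+\sum_{k\ge1}\frac{2y^2}{y^2+4\pi^2k^2}.
\]
The series shows that
\begin{equation}\label{eq:b}
\frac y2+\frac{y^2}{12}-\frac{y^4}{720}\le b(y)\le\frac y2+\frac{y^2}{12}.
\end{equation}
Integrating the upper bound gives the estimate for $\log\sigma$.

Put $\chi=1-\sigma v/t=y/6+2y\eta'$. Logarithmic differentiation of $1-\chi$ gives
\begin{equation}\label{eq:riccati}
2y\chi'=(1-\chi)(b-\chi).
\end{equation}
The functions $\sigma$ and $t/v$ are analytic in $y$ near $0$, and $\chi(0)=0$. So \eqref{eq:riccati} yields
\[
\chi=\frac y6+\frac{y^2}{180}-\frac{2y^3}{945}+O(y^4).
\]
Let $\chi_c=y/6+y^2/180-cy^3$. We claim that
\begin{equation}\label{eq:barriers}
\chi_{1/400}<\chi<\chi_{1/600}\qquad(0<y\le4).
\end{equation}
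This holds near $0$ by the expansion. Multiplying out,
\[
(1-\chi_c)\Bigl(\frac y2+\frac{y^2}{12}-\chi_c\Bigr)-2y\chi_c'=y^3P_c(y),
\]
where
\[
P_c(y)=7c-\frac2{135}+\Bigl(\frac c6-\frac7{16200}\Bigr)y+\frac{13c}{180}y^2+c^2y^3.
\]
For both values of $c$ we have $y/7\le\chi_c<1$ on $[0,4]$. On that interval,
\begin{gather*}
P_{1/600}(y)<-0.0031+0.0020+0.0002<0,\\
P_{1/400}(y)-\frac y{720}\Bigl(1-\frac y7\Bigr)\ge10^{-4}(26-15y+3y^2)>0.
\end{gather*}
By \eqref{eq:b}, the quantity $(1-\chi_c)(b-\chi_c)-2y\chi_c'$ is therefore negative on $(0,4]$ for $c=1/600$ and positive for $c=1/400$. In view of \eqref{eq:riccati}, $\chi$ cannot have a first contact with either barrier. This proves \eqref{eq:barriers}, which says that
\[
\frac{y^2}{360}-\frac{y^3}{800}<y\eta'<\frac{y^2}{360}-\frac{y^3}{1200}.
\]
Integration gives $y^2/720-y^3/2400\le\eta\le y^2/720$. Finally, the upper bound for $y\eta'$ is twice the lower bound for $\eta$.
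\end{proof}

\subsection{The remaining terms}

\begin{proof}[Proof of Lemma~\ref{lem:remaining}]
(i) For $y\le1$ we have $t<0.92$ and $\tan t<\frac32t$. By \eqref{eq:b},
\[
-\frac{\mathrm d}{\mathrm dt}\log\sigma=\frac{b(y)}y\tan t\le\frac7{12}\tan t<t.
\]
The series for $Z$ has constant term $Z(0)=2\zeta(p+1)\pi^{-p-1}$. The ratio of its next coefficient to this one is
\[
\frac{(p+1)(p+2)\zeta(p+3)}{2\pi^2\zeta(p+1)}\ge\frac{10}{\pi^2\zeta(4)}>0.9.
\]
Since all coefficients are positive,
\[
\frac{Z'(t)}{Z(t)}\ge\frac2t\Bigl(1-\frac{Z(0)}{Z(t)}\Bigr)\ge\frac{1.8\,t}{1+0.9\,t^2}>t.
\]
So $\sigma Z$ is increasing for $y\le1$. This gives $W\ge v^{p+1}Z(0)$. Since $\mathrm dL/\mathrm dv=p\sigma Z$ and $L(0)=0$, it also gives $L\le pv\sigma Z$, which is $B\le pW$.

(ii) Keeping only the term $k=-1$ of $Z$, we have
\[
\frac{48W}{y^2}>K(y,p):=\frac{48\sigma}{(\pi-t)^4}\,\rho^{\,p-3},\qquad \rho=\frac v{\pi-t}.
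\]
The function $\log K$ is affine in $p$. For $p\ge3$ it is concave in $y$, because each of $\log v$, $\log\sigma$, and $-\log(\pi-t)$ is concave. Indeed, $\log\sigma=-\frac y4-\frac12\log\frac{\sinh(y/2)}{y/2}$, and $\log(\sinh x/x)$ is convex. The $y$-derivative of $-\log(\pi-t)$ is $1/\bigl(2(\pi-t)\tan t\bigr)$, and $(\pi-t)\tan t$ increases on $(0,\pi/2)$.

It is thus enough to use the following values, rounded to four decimals.
\[
\begin{array}{c|ccccc}
y&t&\sigma&\rho&K(y,3)&K(y,4)\\\hline
1&0.9191&0.7629&0.4499&1.5009&0.6753\\
2&1.1941&0.5595&0.7262&1.8668&1.3556\\
4&1.4350&0.2732&1.1720&1.5460&1.8119
\end{array}
\]
For $3\le p\le4$, both $K(2,p)$ and $K(4,p)$ exceed $\frac43$, which exceeds $\frac58+\frac{4-p}2$. Also
\[
K(1,p)>0.67\cdot2.2^{4-p}\ge0.67\bigl(1+(4-p)\log2.2\bigr)>\frac58+\frac{4-p}2.
\]
Concavity of $\log K$ on $[1,2]$ and on $[2,4]$ proves (ii). It also shows that $K(y,3)>3/2$ on $[1,4]$.

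(iii) The function $\rho$ increases with $y$, and $\rho<0.97$ at $y=3$. Write $W_p$ to show the dependence of $W$ on $p$. Every ratio $v/|t+k\pi|$ with $k\ne0$ is at most $\rho$. So $W_p\ge\rho^{\,p-3}W_3\ge W_3$ for $p\le3$ and $y\le3$. For $1\le y\le3$ we have just seen that $48W_3/y^2>3/2$. For $y\le1$, part (i) gives $48W_3/y^2\ge48/45$, and $\rho^{\,p-3}>2$ if $p\le2$.
\end{proof}

\subsection{The gamma-function estimate}\label{app:gamma}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
We first show that $(g(r)-1)/r\ge r/2$. For $r<0$ this follows from \eqref{eq:slope}. For $0<r\le1/2$, use $g(\pm1/2)=2/\sqrt\pi$, $g(0)=1$, and $g(1)=3/2$. The cubic interpolating these four values is
\[
1+cr^2+\frac43\Bigl(c-\frac12\Bigr)r\Bigl(\frac14-r^2\Bigr),\qquad c=\frac8{\sqrt\pi}-4>\frac12.
\]
We have $g^{(4)}>0$, and $(r+\frac12)r(r-\frac12)(r-1)\ge0$ on $[0,1/2]$. So $g$ lies above the cubic there, and $g(r)\ge1+r^2/2$.

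Consequently,
\[
4^{-r}\cdot\frac32(\kappa_0-\kappa)=\frac{1+r}4-\frac32\cdot\frac{g(r)-1}r\le\frac{1-2r}4.
\]
It remains to prove $(1-2r)/4\le(1-r-4^{-r})/r$, that is,
\[
\frac1r\Bigl(1-\frac54r+\frac12r^2-4^{-r}\Bigr)\ge0.
\]
The quadratic here interpolates $4^{-r}$ at $0$, $1/2$, and $1$. The third derivative of $4^{-r}$ is negative, so the left-hand side is a positive multiple of $(r-\frac12)(r-1)$. This is nonnegative for $r\le1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMNO} A. Bara\'nski, D. Murawski, P. Nayar, and K. Oleszkiewicz, \emph{On the optimal $L_p$--$L_4$ Khintchine inequality}, arXiv:2503.11869.

\bibitem{CS} \'A. Ch\'avez and S. Sheng, \emph{Stability of Khintchine-type inequalities via log-monotonicity}, arXiv:2606.19313.

\bibitem{DDS} A. De, I. Diakonikolas, and R. A. Servedio, \emph{A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry}, SIAM J. Discrete Math. 30 (2016), 1058--1094.

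\bibitem{Eaton} M. L. Eaton, \emph{A probability inequality for linear combinations of bounded random variables}, Ann. Statist. 2 (1974), 609--613.

\bibitem{ENT} A. Eskenazis, P. Nayar, and T. Tkocz, \emph{Resilience of cube slicing in $\ell_p$}, Duke Math. J. 173 (2024), 3377--3412.

\bibitem{FW} X. Fang and T. Wang, \emph{A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions}, arXiv:2608.27908.

\bibitem{GQ} P. Gao and J. Qian, \emph{Fourth-moment geometry of Rademacher sums}, arXiv:2608.17802.

\bibitem{Haagerup} U. Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. 70 (1981), 231--283.

\bibitem{Jakimiuk} J. Jakimiuk, \emph{Stability of Khintchine inequalities with optimal constants between the second and the $p$-th moment for $p\ge3$}, Bernoulli 32 (2026), 2524--2542.

\bibitem{JTT} J. Jakimiuk, C. Tang, and T. Tkocz, \emph{Khinchin inequalities for uniforms on spheres with a deficit}, arXiv:2506.22040.

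\bibitem{Mordhorst} O. Mordhorst, \emph{The optimal constants in Khintchine's inequality for the case $2<p<3$}, Colloq. Math. 147 (2017), no. 2; arXiv:1601.07850.

\bibitem{NP} F. L. Nazarov and A. N. Podkorytov, \emph{Ball, Haagerup, and distribution functions}, in Complex Analysis, Operators, and Related Topics, Oper. Theory Adv. Appl. 113, Birkh\"auser, 2000, 247--267.

\bibitem{Xie} X. Xie, \emph{Stability of Szarek's inequality with best constant}, arXiv:2610.07526.

\end{thebibliography}

\end{document}
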